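# How well few inequalities can approximate the facets from a strong minimal cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a strong minimal cover of size $s$ in a 0–1 knapsack constraint with $n$ variables. The error of a list of valid inequalities in these variables is the largest amount by which a point of the linear relaxation satisfying the list can violate an integer facet lifted from the cover. For lists of subexponentially many integer liftings, the best worst-case error is $(3-2\sqrt2+o(1))s$. The clique inequalities of Escudero, Garín and Pérez attain it, although they need not be facets. One fractional lifting, computable in $O(n\log n)$ time, lowers the constant to $(3-\sqrt5)/8$, and $n^{1-\varepsilon}$ liftings cannot lower it further. With $n^k$ liftings the best constant has order $1/k$. For arbitrary valid inequalities the threshold is exactly 2: error 2 is achieved by $s+1$ inequalities, whereas error $2-\varepsilon$ can require $2^{\Omega(n)}$ of them.

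*Keywords:* Knapsack polytope; Strong minimal covers; Lifting; Approximate formulations; Lower bounds

## 1. Introduction and preliminaries

Let $N=\{1,\dots,n\}$, and let $P$ be the convex hull of the 0–1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where the data are positive integers and $a_j\le a_0$. The *linear relaxation* consists of the solutions of (1) in $[0,1]^n$. We write $a(M)=\sum_{j\in M}a_j$, and likewise for other vectors. A set $M$ is *feasible* if $a(M)\le a_0$.

A *minimal cover* is an infeasible set whose proper subsets are feasible. We fix one, number it $S=\{1,\dots,s\}$ with $a_1\ge\dots\ge a_s$, and put $r=s-1$ and $\lambda=a(S)-a_0$. Thus $0<\lambda\le a_s$. The cover is *strong* if every $j\notin S$ has $a_j\ge a_1$ or $a_j\le a_1-\lambda$.

A *lifting* is a valid inequality $\beta x\le r$ with $\beta\ge0$ and $\beta_j=1$ on $S$. An *integer facet* will mean a lifting that has integer coefficients and defines a facet of $P$. Lifting the variables of $N-S$ maximally, one at a time and in any order, produces an integer facet [2,13].

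Let $\mu_h=a_1+\dots+a_{\min\{h,s\}}$ and $z_h=\mu_h-\lambda$ for $h\ge0$. For $0\le y\le a_0$ define

$$f(y)=\max\{h:z_h<y\},\qquad \pi(y)=\max\{h:\mu_h\le y\}.$$

The largest number of members of $S$ that fit beside a weight $y$ is $r-f(y)$. Hence a vector $\beta\ge0$ equal to 1 on $S$ is a lifting if and only if

$$\beta(M)\le f(a(M))\quad\text{for every feasible }M\subseteq N-S. \tag{2}$$

Since $\lambda\le a_s$ and $\mu_{h+h'}\le\mu_h+\mu_{h'}$, we have

$$\pi(y)\le f(y)\le\pi(y)+1,\qquad f(y)+\pi(y')\le f(y+y')\quad(y+y'\le a_0). \tag{3}$$

For $j\notin S$ put $\pi_j=\pi(a_j)$, and call $h_j=f(a_j)$ the *level* of $j$. Every lifting has $\beta_j\le h_j$. With $\pi_j=1$ on $S$, the inequality $\pi x\le r$ is the lifting of Balas [1]. Let $J=\{j\notin S:h_j=\pi_j+1\}$. If $S$ is strong, all levels in $J$ are at least 2.

Call $D\subseteq N-S$ *admissible* if $x(S)+\sum_{j\in D}h_jx_j\le r$ is valid. By (2), this means that $a(M)>z_{h(M)}$ for all $M\subseteq D$. Lifting $D$ first then gives an integer facet with $\beta_j=h_j$ on $D$.

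Balas and Zemel [2] showed that the integer facets differ only in which coefficients in $J$ are raised from $\pi_j$ to $h_j$. Escudero, Garín and Pérez [4] gave an $O(n\log n)$ procedure that, for a strong cover, raises the coefficients in $J\cap C$ for each maximal clique $C$ of (1). This yields at most $n$ integer liftings, intended to identify the integer facets from $S$. Example 3.1 below shows that they need not do so. We ask how close this list, or any other short list, can come.

The *error* of a list $\mathcal L$ of valid inequalities is

$$e(\mathcal L)=\max\{\beta x-r:\ \beta\text{ an integer facet},\ x\text{ in the linear relaxation and satisfying }\mathcal L\}.$$

The table gives the best error that can be guaranteed for all strong minimal covers of size $s$. Here $0<\varepsilon<1$ and the integer $k\ge1$ are fixed, and $s\to\infty$.

| Members of the list | Size allowed | Best worst-case error |
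|---|---|---|
| integer liftings | from $1$ to $2^{o(n)}$ | $(3-2\sqrt2+o(1))s\approx0.172s$ |
| liftings | from $1$ to $n^{1-\varepsilon}$ | $((3-\sqrt5)/8+o(1))s\approx0.095s$ |
| liftings | $n^k$ | $\Theta(s/k)$ |
| valid inequalities | from $s+1$ to $2^{o(n)}$ | $2$ |

The lower bounds are unconditional and hold along infinite sequences of instances. They allow the list to be chosen with full knowledge of the instance.

The closest earlier lower bound known to us is that of Faenza and Sanità [5], who proved that approximating $P$ in the original variables can require superpolynomially many inequalities. Their result concerns the whole polytope. Ours concern the facets of one cover, and locate the error at which short lists fail. We use their strategy of finding many points that few inequalities cannot all cut off (see also [11]).

Fast ways to choose one lifting are given in [9,12,14,15]. Hojny and Roy [10] obtain exact separation and extended formulations when (1) has few distinct coefficients. Worst-case comparisons between classes of inequalities were studied by Goemans [8].

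Section 2 collects three tools. Section 3 treats lists of liftings, and Section 4 treats arbitrary valid inequalities. Section 5 concludes.

## 2. Obtaining error bounds

The constants in Section 3 are values of the decreasing function

$$g(m)=\frac1{(1+\sqrt m)^2}.$$

In particular $g(2)=3-2\sqrt2$ and $g(5)=(3-\sqrt5)/8$.

**Proposition 2.1.** *Let $m\ge2$, and let $\beta$ and $\gamma\ge\pi$ be liftings such that $\gamma_j\ge(1-1/m)\beta_j$ for all but at most $E$ indices. If $x$ lies in the linear relaxation and $\gamma x\le r$, then*

$$\beta x-r\le g(m)s+2\sqrt s+1+E.$$

**Proof.** At an exceptional index, $\pi_j<\beta_j\le\pi_j+1$. Lowering these coefficients to $\pi_j$ keeps $\beta$ valid and changes $\beta x$ by at most $E$. So assume $E=0$.

Let $B=\{j\notin S:\pi_j\ge\sqrt s\}$ and $A=N-S-B$, and put

$$\theta=1-\frac{x(S)}s,\qquad u=\frac1s\sum_{j\in A}\beta_jx_j,\qquad y=\frac1s\sum_{j\in B}\pi_jx_j,\qquad\delta=u+y-\theta .$$

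From $\gamma x\le r$ we get $y\le1$ and $1-\theta+(1-1/m)u+y\le1$, that is, $m\delta\le u$. Since $\beta_j\le(1+s^{-1/2})\pi_j$ on $B$,

$$\beta x\le s(1+\delta)+\sqrt s. \tag{4}$$

Define $x'$ to be $0$ on $B$, $x_j$ on $A$, and $x_j+y(1-x_j)$ on $S$. For $j\in B$ we have $a_j\ge\mu_{\pi_j}\ge\pi_j\mu_s/s$. So the weight removed is at least $y\mu_s$, and the weight added is at most $y\mu_s$. Thus $x'$ lies in the linear relaxation.

Each vertex of the relaxation has at most one fractional coordinate, and $\beta_j\le\sqrt s+1$ outside $B$. Therefore $\beta x'\le s+\sqrt s$, which reads $u\le\theta(1-y)+s^{-1/2}$. Substituting $\theta=u+y-\delta$ and using $u\ge m\delta$ gives

$$\delta\,(my+1-y)\le y(1-y)+s^{-1/2}.$$

Now $my+1-y\ge1$, and

$$my+1-y-(1+\sqrt m)^2y(1-y)=\big((1+\sqrt m)y-1\big)^2\ge0 .$$

Hence $\delta\le g(m)+s^{-1/2}$, and (4) completes the proof. □

The next proposition is a converse. Given integers $K\ge\Delta\ge1$, set

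$$w=\lceil\sqrt{K\Delta}\,\rceil,\qquad H=K+w,\qquad T=\Delta+w,\qquad s=H+T. \tag{5}$$

**Proposition 2.2.** *Suppose that $|S|$ is given by (5), that $S_0\subseteq S$ has $T$ members, and that $n\notin S$ has $a_n=a_0$. Let $D\subseteq N-S-\{n\}$ be admissible, with $h(D)=K$ and*

$$a(D\cup S_0)\le Ha_0/r. \tag{6}$$

*If $\mathcal L$ is a list of liftings with $\gamma(D)\le K-\Delta$ for all $\gamma\in\mathcal L$, then $e(\mathcal L)\ge\Delta\ge g(K/\Delta)(s-2)$.*

**Proof.** Let $x$ equal 1 on $D\cup S_0$, let $x_n=(T-1)/r=1-H/r$, and let $x$ vanish elsewhere. By (6), $x$ satisfies (1). As $h_n=r$, each $\gamma\in\mathcal L$ has

$$\gamma x\le T+(K-\Delta)+(T-1)=r.$$

The set $D\cup\{n\}$ is admissible, because no other item fits with $n$. An integer facet obtained from it takes the value $r+\Delta$ at $x$. Finally, $s-2\le(\sqrt K+\sqrt\Delta)^2=\Delta/g(K/\Delta)$. □

**Remark 2.1.** The constructions in Section 3 depend on an integer $L$, chosen last. They have $a_0=HL+O(1)$ and $a(D\cup S_0)=KL+O(1)$ as $L\to\infty$. Since $Kr<Ks\le(K+w)^2=H^2$, condition (6) holds for all large $L$.

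The last tool is the greedy code construction of Gilbert [7].

**Proposition 2.3.** *Let $Q\ge2$ and $k\ge1$ be integers, and let $R_Q=4^{Q^2}$. A set of size $R_Qk$ has $2^k$ subsets of size $k$, any two of which share at most $k/Q^2$ elements.*

**Proof.** Regard a word of length $k$ over $R_Q$ letters as a set of $k$ position–letter pairs. At most $2^kR_Q^{k-k/Q^2}=2^{-k}R_Q^k$ words agree with a given word in more than $k/Q^2$ positions. So $2^k$ words can be chosen greedily. □

## 3. Listing lifted inequalities

**Theorem 3.1.** (a) *If $S$ is strong, every list containing a lifting $\gamma\ge\pi$ has error at most $(3-2\sqrt2)s+2\sqrt s+1$.*

(b) *For every $\varepsilon>0$ there are $c>0$ and instances with arbitrarily large strong minimal covers in which every list of at most $2^{cn}$ integer liftings has error at least $(3-2\sqrt2-\varepsilon)s$.*

**Proof.** (a) For a strong cover, $h_j\le2\pi_j$ for all $j\notin S$. Apply Proposition 2.1 with $m=2$ and $E=0$.

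(b) Fix $Q\ge4$ and let $k$ be a large multiple of $Q$. Use (5) with $K=2k$ and $\Delta=k-2k/Q$, so that $H\ge2k+2$. The cover consists of $H$ items of weight $L$ and a set $S_0$ of $T$ items of weight $k+1$. Choose $a_0$ so that $\lambda=k+1$. Add a pool of $R_Qk$ items of weight $2L-1$ and an item $n$ of weight $a_0$.

For large $L$ the cover is minimal and strong, $z_h=hL-k-1$ for $h\le H$, and the pool items have level 2. Any $i$ pool items weigh $2iL-i$. This exceeds $z_{2i}$ when $i\le k$, and equals $z_{2i}$ when $i=k+1$. Hence every $k$-subset of the pool is admissible. Also, an integer lifting $\gamma$ has coefficient 2 on a set $W$ of at most $k$ pool items, and at most 1 on the others.

Take $2^k$ subsets of the pool as in Proposition 2.3. If $Q$ of them each met $W$ in more than $2k/Q$ elements, then

$$|W|>2k-\binom Q2\frac k{Q^2}>k,$$

which is impossible. So $\gamma(D)\le k+2k/Q=K-\Delta$ for all but at most $Q-1$ of these sets $D$.

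If $|\mathcal L|\le2^k/Q$, one set $D$ therefore satisfies this bound for every member of $\mathcal L$. Proposition 2.2 and Remark 2.1 give $e(\mathcal L)\ge g\big(2Q/(Q-2)\big)(s-2)$. Since $n=O(k)$ for fixed $Q$, the claim follows by taking $Q$, and then $k$, large. □

**Corollary 3.1.** *For strong minimal covers, the clique inequalities of [4] have asymptotic worst-case error $(3-2\sqrt2)s$. This is optimal among lists of $2^{o(n)}$ integer liftings, and Balas' inequality alone also attains it.*

**Proof.** A feasible set contains at most one member of a clique, so these inequalities are valid by (2) and (3). There are at most $n$ of them, they have integer coefficients, and each dominates $\pi x\le r$. Both parts of Theorem 3.1 apply. □

Fractional coefficients do better, even though the facets being approximated are integer. The thresholds in part (b) below resemble the linear grouping of [6].

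**Theorem 3.2.** *Let $S$ be strong.*

(a) *A single lifting with error at most $g(5)s+2\sqrt s+7$ can be computed with $O(n\log n)$ arithmetic operations.*

(b) *For each integer $k\ge1$, some list of at most $n^k$ liftings has error at most $g(k+2)s+2\sqrt s+k^2+1$.*

**Proof.** Both parts use the following consequence of (3). When checking (2) for a vector $\gamma$ and a feasible set $M$, we may delete from $M$ any subset $G$ with $\gamma(G)\le\pi(a(G))$.

(a) Call $j\in J$ *safe* if $h_j\le4$, $2a_j>z_{2h_j}$ and $3a_j>z_{3h_j}$. Put $\gamma_j=4h_j/5$ for safe $j$, and $\gamma_j=\pi_j$ otherwise. Then $\gamma\ge\pi$, and sorting and binary search give the stated complexity.

Every feasible group $G$ of at most three safe items of equal level satisfies $f(a(G))\ge h(G)$, as one sees from its lightest member. For a group of three, $h(G)\ge6$, so $\gamma(G)\le h(G)-1\le\pi(a(G))$. We may thus delete from $M$ all such triples and all items that are not safe.

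If anything remains, it consists of $p\le3$ groups with distinct levels, each of one or two items. By (3),

$$f(a(M))\ge h(M)-(p-1).$$

This is at least $4h(M)/5$ when $p=1$, when $p=2$ (as then $h(M)\ge5$), and when $p=3$ and $h(M)\ge10$. In the only other case, $M$ has one item of each level 2, 3, 4. Then $s\ge5$, so $z_4+z_6\ge\mu_3+z_6\ge z_8$. It follows that $2a(M)>z_4+z_6+z_8\ge2z_8$, and $f(a(M))\ge8>\gamma(M)$. Hence $\gamma$ is a lifting.

Let $\beta$ be an integer facet, and take three items of $J$ of the same level $h\le4$, each with $\beta_j=h$. By (2), any $i$ of them weigh more than $z_{ih}$, so the heaviest is safe. Thus $\gamma_j\ge4\beta_j/5$ fails for at most two items of each level 2, 3, 4, and for no other index. Apply Proposition 2.1 with $m=5$ and $E=6$.

(b) Let $\beta$ be an integer facet and let $q=k+1$. For $h=2,\dots,q$, let $\tau_h$ be the weight of the $q$th lightest item of

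$$D_h=\{j\in J:\beta_j=h_j=h\},$$

or $\infty$ if $|D_h|<q$. Call $j\in J$ *raised* if $h_j\le q$ and $a_j\ge\tau_{h_j}$. Put $\gamma_j=h_j-1/q$ for raised $j$, and $\gamma_j=\pi_j$ otherwise. Each threshold has at most $n$ possible values, so at most $n^k$ vectors $\gamma$ arise as $\beta$ varies. They form the list.

In a feasible set $G$ of at most $q$ raised items, the items of each level $h$ can be replaced by distinct items of $D_h$ that are no heavier. By (2) for $\beta$, we get $h(G)\le f(a(G))$. If $|G|=q$, then also $\gamma(G)=h(G)-1\le\pi(a(G))$. After deleting such groups and the unraised items from a feasible set $M$, fewer than $q$ raised items remain, and they satisfy (2). Hence $\gamma$ is a lifting.

The bound $\gamma_j\ge(1-1/(k+2))\beta_j$ can fail only for unraised items of the sets $D_h$, and there are at most $k^2$ of those. Apply Proposition 2.1. □

The case $k=0$ of the next theorem shows that the constant in part (a) is exact. The other cases show that the constant in part (b) is correct within an absolute factor.

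**Theorem 3.3.** *For every integer $k\ge0$ and every $\varepsilon>0$ there are instances with arbitrarily large strong minimal covers in which every list of at most $n^{k+1-\varepsilon}$ liftings has error at least $(g(24k+5)-\varepsilon)s$.*

**Proof.** Let $p=2k+1$ and $t=6p-1$. We choose large integers $b$, $R$ and $L$, in this order, and put $d=6R$. Use (5) with $K=pbt$ and $\Delta=(k+1)(b-1)$. Then

$$\frac K\Delta\le\frac b{b-1}(24k+5). \tag{7}$$

The cover consists of $t$ items of weight $L+d$, $H-t$ items of weight $L-d$, and a set $S_0$ of $T$ items of weight $td$. Choose $a_0$ so that $\lambda=td$. Then

$$z_h=hL-d\,|h-t|\qquad(0\le h\le H).$$

For $i=1,\dots,p$ let $\ell_i=2p-1+i$. For each $i$ and each $\rho=1,\dots,R$, add

- a set $A_{i\rho}$ of $b$ items of weight $\ell_iL+\rho$;
- a set $B_{i\rho}$ of $b$ items of weight $(t-\ell_i)L+1-\rho$.

Their levels are $\ell_i\in[2p,3p-1]$ and $t-\ell_i\in[3p,4p-1]$, respectively. Finally add an item $n$ of weight $a_0$. For large $L$ the cover is minimal and strong.

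(1) *Admissible sets.* For $\tau\in\{1,\dots,R\}^p$ let $D_\tau=\bigcup_i(A_{i\tau_i}\cup B_{i\tau_i})$, so that $h(D_\tau)=K$. Take a nonempty $M\subseteq D_\tau$ and put $h=h(M)$. All levels exceed $t/3$, so $|M|<3h/t$.

If $h=t$, then $M$ consists of one item of $A_{i\tau_i}$ and one of $B_{i\tau_i}$ for the same $i$, and $a(M)=tL+1>z_t$. If $h\ne t$, then $|M|<6|h-t|$, and $a(M)>hL-R|M|>z_h$. Hence $D_\tau$ is admissible.

(2) *The effect of one lifting.* Fix a lifting $\gamma$ and an index $i$. For $\rho<\rho'$, an item of $A_{i\rho}$ and an item of $B_{i\rho'}$ together weigh at most $z_t$. Thus

$$\gamma(A_{i\rho})+\gamma(B_{i\rho'})\le b(t-1). \tag{8}$$

Call $\rho$ *rich* for $i$ if $\gamma(A_{i\rho}\cup B_{i\rho})>b(t-1)+1$. Since no coefficient exceeds its level, a rich $\rho$ has $b\ell_i-b+1<\gamma(A_{i\rho})\le b\ell_i$. If $\rho<\rho'$ are both rich, (8) gives $\gamma(A_{i\rho'})>\gamma(A_{i\rho})+1$. So at most $b$ values are rich for $i$. Consequently, at most a fraction $2^p(b/R)^{k+1}$ of the vectors $\tau$ have more than $k$ rich coordinates.

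(3) *The effect of the list.* Since $n=s+1+2pbR$, we have $n^{k+1-\varepsilon}\,2^p(b/R)^{k+1}<1$ for large $R$. Hence some $\tau$ has, for every $\gamma\in\mathcal L$, at least $p-k=k+1$ coordinates that are not rich. For this $\tau$,

$$\gamma(D_\tau)\le K-(k+1)(b-1)=K-\Delta\qquad(\gamma\in\mathcal L).$$

Proposition 2.2, Remark 2.1 and (7) give the claim for large $b$. □

**Example 3.1.** Take the constraint

$$3x_1+3x_2+3x_3+3x_4+3x_5+5x_6+5x_7+12x_8\le12.$$

The cover $S=\{1,\dots,5\}$ is minimal and strong, and $J=\{6,7\}$. The maximal cliques meeting $J$ are $\{6,8\}$ and $\{7,8\}$. They give

$$x(S)+2x_6+x_7+4x_8\le4,\qquad x(S)+x_6+2x_7+4x_8\le4.$$

Neither is a facet, because $x(S)+2x_6+2x_7+4x_8\le4$ is valid. So the facet assertion of [4, Theorem 3.2] fails as stated. The singleton constraints at the end of its proof are tight for $j\in J\cap C$, but not for $j\in J-C$. The validity of the inequalities is unaffected.

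## 4. Listing arbitrary valid inequalities

We now drop the requirement that the members of the list be liftings. The upper bound combines the superadditivity principle of [9,15] with a break-item argument in the manner of [3].

Let $v$ be the piecewise linear function through the points $(z_h,h)$, $h=0,\dots,s$. Its slopes are $1/a_1\le\dots\le1/a_s$, so it is convex. Also $f\le v\le f+1$ on $[0,a_0]$, and $0<v(0)\le1$. For $\kappa\ge0$ put

$$\sigma_\kappa=\min_{0<y\le a_0}\frac{v(y)+\kappa}y=\min\Big\{\frac{h+\kappa}{z_h}:1\le h\le s,\ z_h>0\Big\}, \tag{9}$$

and let $y_\kappa$ be the largest minimizing $y$. Define

$$\varphi_\kappa(y)=\begin{cases}\sigma_\kappa y,&0\le y\le y_\kappa,\\ v(y)+\kappa,&y_\kappa\le y\le a_0.\end{cases}$$

Any other minimizer gives the same function. It is convex and vanishes at 0, so it is superadditive. It also satisfies $\varphi_\kappa\le v+\kappa$. A feasible 0–1 point with weight $y$ outside $S$ has $x(S)\le r-f(y)\le s-v(y)$. Therefore

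$$x(S)+\sum_{j\notin S}\varphi_\kappa(a_j)x_j\le s+\kappa \tag{10}$$

is valid. Each such inequality takes $O(n\log n)$ arithmetic operations to compute.

By (9), $\sigma_\kappa$ is a minimum of at most $s$ affine functions of $\kappa$. So $y_\kappa$ is a nondecreasing, right-continuous step function with at most $s-1$ jumps, and at a jump its previous value is still a minimizer. It follows that $\varphi_\kappa(y)$ is continuous and nondecreasing in $\kappa$, and affine between consecutive jumps.

**Theorem 4.1.** *For every minimal cover, a list of at most $s+1$ inequalities (10) has error at most 2. For each integer $q\ge1$, the list with $\kappa=1/q,2/q,\dots,1$ has error at most $2+1/q$. Both bounds hold even if the error is taken over all liftings of $S$.*

**Proof.** Let $\beta$ be a lifting, and put

$$M_\kappa=\{j\notin S:\beta_j>\varphi_\kappa(a_j)\},\qquad E(\kappa)=\sum_{j\in M_\kappa}\big(\beta_j-\varphi_\kappa(a_j)\big).$$

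A point of $[0,1]^n$ satisfying (10) has $\beta x-r\le1+\kappa+E(\kappa)$. We claim that

$$\kappa+E(\kappa)\le1\quad\text{for some }\kappa\ge0. \tag{11}$$

This suffices. Such a $\kappa$ lies in $[0,1]$, and the inequalities (10) at $0$, at $1$ and at the jumps between them imply (10) throughout $[0,1]$. For the second list, round $\kappa$ up to the next listed value and note that $E$ is nonincreasing.

Since $\beta_j\le v(a_j)$, every $j\in M_\kappa$ has $a_j<y_\kappa$. The set $M_\kappa$ shrinks as $\kappa$ grows, is constant immediately to the right of each point, and is eventually empty. So there is a least $\kappa\ge0$ with $a(M_\kappa)\le y_\kappa$. Fix it, and write

$$M=M_\kappa,\qquad\sigma=\sigma_\kappa,\qquad\psi(y)=v(y)+\kappa-\sigma y.$$

Then $E(\kappa)=\beta(M)-\sigma a(M)$. The function $\psi$ is convex and nonnegative, vanishes at the minimizers in (9), and has $\psi(0)\le1+\kappa$. By (2),

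$$\kappa+\beta(Y)-\sigma a(Y)\le\psi(a(Y))\quad\text{for every feasible }Y\subseteq N-S. \tag{12}$$

(1) *Case $\kappa=0$.* By (12) and convexity, $E(0)\le\psi(a(M))\le\psi(0)\le1$.

(2) *Case $\kappa>0$.* Let $M'\supseteq M$ and $y'\le y_\kappa$ be the set and the minimizer immediately to the left of $\kappa$. Then $a(M')>y'$ and $\psi(y')=0$. Each $j\in M'-M$ has $a_j<y'$ and, by continuity, $\beta_j=\sigma a_j$.

We have $a(M)<y'$, since otherwise $\psi(a(M))=0$ and (12) would give $\kappa+E(\kappa)\le0$. Adding the items of $M'-M$ one at a time, we find $Y$ with $M\subseteq Y\subseteq M'$ and $j\in M'-Y$ such that $a(Y)\le y'<a(Y)+a_j$. Applying (12) and convexity to $Y$ and to $\{j\}$ gives

$$\kappa+E(\kappa)\le(1+\kappa)\Big(1-\frac{a(Y)}{y'}\Big),\qquad\kappa\le(1+\kappa)\Big(1-\frac{a_j}{y'}\Big).$$

Their sum yields $2\kappa+E(\kappa)<1+\kappa$, which proves (11). □

No subexponential list, of whatever form, can improve the constant 2.

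**Theorem 4.2.** *For every $\varepsilon>0$ there are $c>0$ and instances with arbitrarily large strong minimal covers in which every list of at most $2^{cn}$ valid inequalities has error at least $2-\varepsilon$. The coefficients of these instances are $O(n^2)$.*

**Proof.** Fix an integer $Q\ge\max\{6,6/\varepsilon\}$. Let $k\ge2Q$ and put

$$\ell=(Q+4)k,\qquad t=Q(Q-1)k-Q+6.$$

The cover has $t$ *heavy* items of weight $\ell+1$ and $\ell$ *light* items of weight $\ell$. Choose $a_0$ so that $\lambda=\ell$. Then

$$r=t+\ell-1,\qquad z_h=(h-1)\ell+h\quad(h\le t),\qquad a_0=r\ell+t=z_t+\ell^2.$$

Add the following items:

- a pool $U$ of $R_Qk$ items of weight $2\ell-1$, which have level 2;
- a pool $V$ of $R_Qk$ items of weight $Q\ell$, which have level $Q$;
- an item $n$ of weight $z_t+k+1$, which has level $t$.

The cover is minimal and strong. For fixed $Q$ we have $n=\Theta(k)$, and all coefficients are $O(n^2)$. Choose $k$-sets $U_i\subseteq U$ and $V_i\subseteq V$, $i=1,\dots,2^k$, by applying Proposition 2.3 to each pool.

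(1) *The facets.* We show that

$$x(S)+2x(U_i)+Qx(V_i)+tx_n\le r \tag{13}$$

is valid. Take a 0–1 point supported on these variables, with left-hand side $W\ge r+1$. If it contains $\alpha$ heavy items and $\nu\le k$ items of $U_i$, its weight is

$$W\ell+\alpha-\nu+(t-\ell+k+1)x_n.$$

If $x_n=1$, this is at least $a_0+1$. If $x_n=0$, then $\alpha\ge W-\ell-(Q+2)k\ge t-(Q+2)k$, and the weight is at least $a_0+\ell-(Q+3)k>a_0$. Thus $U_i\cup V_i\cup\{n\}$ is admissible, and an integer facet dominates (13).

(2) *The points.* Let $x^i$ equal 1 on $U_i\cup V_i$, $1-3k/\ell$ on every light item, $1-1/Q$ at $n$, and 0 elsewhere. At $x^i$ the left-hand side of (13) is

$$\ell-3k+(Q+2)k+t-\frac tQ=r+2-\frac6Q .$$

(3) *The average of any $Q$ of the points lies in $P$.* Number them $1,\dots,Q$. Start with

$$M_i=U_i\cup V_i\cup\{n\}\quad(i<Q),\qquad M_Q=U_Q\cup V_Q.$$

We move pool items between these sets, which preserves the number of occurrences of each item.

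At least $k-(Q-1)k/Q^2\ge Q$ items of $U_Q$ belong to none of $U_1,\dots,U_{Q-1}$. Move one of them from $M_Q$ into each $M_i$, $i<Q$.

Also $|V_1\cup\dots\cup V_Q|\ge Qk-\binom Q2k/Q^2\ge(Q-1)k$. So we can choose $(Q-2)k$ distinct items of this union outside $V_Q$, and move one occurrence of each into $M_Q$. If $n_i$ items of $V$ remain in $M_i$, then $\sum_{i<Q}n_i=k$.

Now add $\ell-2(k+1)-Qn_i$ light items to $M_i$ for $i<Q$, and $\ell-2(k-Q+1)$ light items to $M_Q$. These numbers lie between 0 and $\ell$, and their sum is $Q(\ell-3k)$.

For $i<Q$, the weight of $M_i$ is exactly $z_t+\ell^2=a_0$. The weight of $M_Q$ is at most

$$\ell^2+Q(Q-1)k\ell=a_0-\big(t-(Q-5)\ell\big)=a_0-(20k-Q+6)<a_0.$$

So all $Q$ sets are feasible. Averaging their incidence vectors, and then averaging over all permutations of the light items, gives $(x^1+\dots+x^Q)/Q$.

(4) *Counting.* By step (3), a valid inequality is violated by at most $Q-1$ of the points. This applies to the knapsack constraint as well. If $|\mathcal L|+1\le2^k/Q$, some $x^i$ therefore lies in the linear relaxation and satisfies $\mathcal L$. By steps (1) and (2), $e(\mathcal L)\ge2-6/Q\ge2-\varepsilon$. Since $n=\Theta(k)$, the theorem follows. □

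## 5. Conclusions

As an approximation to the integer facets from a strong minimal cover, the clique procedure of [4] has the best asymptotic worst-case error available to any subexponential list of integer liftings. An improvement requires a different kind of inequality. One fractional lifting reduces the error from about $0.172s$ to about $0.095s$ in the same $O(n\log n)$ time, but every polynomial bound on the number of liftings leaves a worst-case error proportional to $s$. Arbitrary valid inequalities reach error 2, and any smaller constant can require exponentially many of them.

All these bounds concern one given cover and inequalities in the original variables. For lists of $n^k$ liftings with $k\ge1$, the best constant lies between $g(24k+5)$ and $g(\max\{5,k+2\})$. We have not determined its exact value.
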